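# Optimal Multi-Resource Scheduling of Independent Query Tasks with Few Tasks in Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel database system overlaps the use of its time-shared resources (CPUs, disks, network interfaces) by running several operators at once, but every started operator holds memory until it ends. We ask how many operators must fit in memory for this restriction to cost nothing.

We consider independent tasks with known work vectors over $D$ time-shared resources. The scheduler may vary their execution rates, and no task's stand-alone time exceeds its total work. We prove that some schedule with $O(D\log^5 2D)$ tasks in memory at a time, and no swapping, has *exactly* the response time that is optimal with unlimited memory. This bound is independent of the number and sizes of the tasks, and $D$ tasks are sometimes necessary. The bound is existential. In polynomial time we achieve $O(D\log 2n)$ for $n$ tasks, and $9D^2$ when $D$ is fixed.

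These results follow from a monotone, error-free counterpart of the Steinitz lemma. Any finite family of vectors in $\mathbb R^m$ can be added up gradually so that the running sum moves along a straight line at constant speed, while only $O(m\log^5 2m)$ vectors are partly added at any time.

## 1 Introduction

The operators of a parallel query stress different parts of the machine, so running them together can be much faster than running them in turn. Garofalakis and Ioannidis [GI96, GI14] built a scheduling theory on this observation. It separates two kinds of resources:

- **Time-shared (TS) resources**, such as CPUs and disks. An operator needs a certain amount of work from each, and it slows down when it gets a smaller share.
- **Space-shared (SS) resources**, such as memory. An operator holds a fixed amount from start to finish.

Balancing the TS resources calls for many concurrent operators, and the SS resources limit their number. For sites with $d$ TS and $s$ SS resources, [GI14] obtains performance ratio $d+2s+2$ for independent operator clones and $O((d^2s+s^2)/(1-\lambda))$ for independent pipelines. Here $\lambda$ bounds the fraction of a site's SS capacity that one clone needs. That paper also proposes predicting response time from three bulk parameters: critical path, work, and memory-time volume.

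Neither ratio tends to 1 as $\lambda\to0$. This raises a question that underlies both the algorithms and the cost model. *Is there a granularity, independent of the workload, below which memory constraints cost nothing at all? If so, what is it?*

**Example 1.1.** A site has one CPU, one disk, and memory for two clones. One clone needs 1 second of CPU, and 100 others each need 0.01 seconds of disk. Running the clones in successive batches ("shelves") takes at least 1.99 seconds. Keeping the long clone in memory while the short ones pass through the other slot takes 1 second. ∎

For two resources, this is the pairing rule of Hong's XPRS scheduler [Hon92]: run one CPU-bound and one I/O-bound task, and replace whichever finishes. With more resources, no single newcomer need restore the balance when a task leaves. Admitting several newcomers lets unfinished tasks pile up, and it is not evident that their number can be bounded.

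**Our Contributions.** We answer the question for independent tasks, under the assumptions of Section 2.3. The main addition to the model of [GI14] is that a task's rate may change while it runs.

1. With $D$ TS resources, $O(D\log^5 2D)$ resident tasks suffice to attain the unlimited-memory optimum exactly, and $D$ can be necessary. If only $k\le D$ tasks fit, the worst-case slowdown is $D/k$ up to a factor $O(\log^5 2k)$.
2. For independent clones on any number of sites, memory therefore does not affect the optimum once $\lambda\le c/(d\log^5 2d)$, where $c>0$ is an absolute constant. This fails for $\lambda>1/d$. Shelf schedules, in contrast, can lose a factor approaching $d$ however small $\lambda$ is.
3. The upper bounds rest on a theorem about arbitrary real vectors, Theorem 3.1(c), which is optimal up to its logarithmic factor.

We do not claim a polynomial-time algorithm for the nearly linear bound. We give such algorithms for the bounds $O(D\log 2n)$ and, for fixed $D$, $9D^2$.

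**Roadmap.** Section 2 formulates the problem, and Section 3 states the results. Section 4 develops the main construction. Section 5 draws consequences for query optimization, Section 6 reviews related work, and Section 7 concludes. All proofs are in Appendix A.

## 2 Problem Formulation

### 2.1 System and Task Model

There are $n$ tasks and $D$ TS resources of unit capacity. Task $i$ has a *work vector* $w_i\in\mathbb R^D_{\ge0}$ and a *stand-alone time* $t_i>0$. A task may be a clone at one site, with $D=d$. It may also be a pipeline whose clones have been placed on $P$ sites and advance in lock-step, with $D=Pd$.

A *schedule* specifies the fraction $x_i(t)$ of each task that is complete at time $t$. Each $x_i$ is continuous, piecewise linear, and nondecreasing from 0 to 1, with

$$\dot x_i\le 1/t_i,\qquad \sum_i \dot x_i\,w_i\le(1,\dots,1).$$

Task $i$ is *resident* while $0<x_i(t)<1$. A resident task holds its full SS demand, even when its rate is zero. The *response time* is the time at which the last task ends. Even with unlimited memory, it is at least

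$$T=\max\Big\{\max_i t_i,\ \Big\|\sum_i w_i\Big\|_\infty\Big\}.$$

### 2.2 Problem Statement and Overview of Approach

> **Given:** Independent tasks over $D$ TS resources.
>
> **Find:** A schedule with response time $T$ and few tasks resident at any time.

Our approach has three steps.

1. Encode the stand-alone times as $2D$ extra resources. It then suffices to use every resource at a constant rate.
2. Reduce that problem to a *round*, which performs one eighth of the total work and may leave a few tasks unfinished.
3. Within a round, sort the tasks by time scale. Cancel the imbalance caused by long tasks by biasing the selection of shorter ones, and remove the tiny remaining error by adjusting a few rates.

### 2.3 Assumptions

**A.1 Free time-slicing and uniform usage.** As in [GI14], sharing a TS resource has no overhead, and a task uses its resources in fixed proportions.

**A.2 Adjustable rates.** The scheduler may change the rate of a running task, or pause it in memory. The shelf schedules of [GI14] are a special case.

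**A.3 Stand-alone time is at most total work.** We assume $t_i\le\|w_i\|_1$. Equality describes a task that achieves no overlap between its resources.

**A.4 Independent, known tasks.** All tasks are available at time 0, their costs are known, and there are no blocking constraints between them.

## 3 Quantifying the Memory Needed for Perfect Balance

### 3.1 Sweeps

**Definition 3.1.** A *sweep* of $u_1,\dots,u_n\in\mathbb R^m$ is a continuous, piecewise linear map $x:[0,1]\to[0,1]^n$, with each coordinate nondecreasing from 0 to 1, such that

$$\sum_i x_i(t)\,u_i=t\sum_i u_i\quad\text{for all }t. \tag{1}$$

Its *width* is the largest number of indices with $0<x_i(t)<1$ at one time. ∎

We continue to call the indices tasks, and we call $\dot x_iu_i$ the *load* of task $i$. A task resident at time $t$ is resident at all nearby times, so we may ignore finitely many times when bounding the width. We write $\log$ for $\log_2$.

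**Theorem 3.1.** *Let $u_1,\dots,u_n\in\mathbb R^m$.*

*(a) A sweep of width at most $(m+1)\lceil\log n\rceil+1$ exists. For rational input it can be found in polynomial time.*

*(b) If the vectors are nonnegative and nonzero, a sweep of width at most $m^2-m+1$ exists. For rational input and fixed $m$ it can be found in polynomial time.*

*(c) A sweep of width $O(m\log^5 2m)$ exists.*

Part (c) is our main theorem. Parts (a) and (b) are elementary and serve as subroutines in its proof. The $m$ unit vectors require width $m$.

### 3.2 From Sweeps to Schedules

**Theorem 3.2.** *Under A.1–A.4, there is a schedule with response time exactly $T$ and at most $k(D)=O(D\log^5 2D)$ resident tasks at any time. Response time $T$ can be achieved in polynomial time with $(3D+1)\lceil\log n\rceil+1$ resident tasks, and with $9D^2$ resident tasks if $D$ is fixed.*

*For every $k\ge1$, there is a schedule with at most $k$ resident tasks and response time $O\big(1+(D/k)\log^5 2k\big)\cdot T$.*

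### 3.3 Lower Bounds

For one site with one SS resource, the *volume* is the sum over all clones of stand-alone time times normalized demand. The lower bound of [GI14] is the maximum of $T$ and the volume.

**Proposition 3.3.** *Consider one site with $d\ge3$ and $s=1$.*

*(a) For $1/d<\lambda\le1/2$, there are clones of demand $\lambda$ whose volume is less than $T$, but for which no feasible schedule has response time $T$.*

*(b) With at most $k$ resident clones, some instance needs time at least $(d/k)T$.*

*(c) For all $\lambda,\varepsilon>0$, there are clones of demand at most $\lambda$ and volume at most $T$ for which every shelf schedule takes time at least $(d-\varepsilon)T$.*

## 4 The Sweep Construction

Theorem 3.1(c) follows by repeating the next lemma.

**Lemma 4.1 (one round).** *Let $m$ be a sufficiently large power of two. Let $u_1,\dots,u_n$ be nonzero vectors spanning a space of dimension at most $m$. There is a continuous, nondecreasing, piecewise linear $x:[0,1/8]\to[0,1]^n$ with $x(0)=0$ that satisfies (1) and has $O(m\log^5m)$ resident tasks at any time.*

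This section constructs such a round. We use "$m$ is sufficiently large" without further comment.

### 4.1 Notation and Definitions

We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. We use three classical results.

- **Lewis [Lew78].** For nonzero vectors spanning $\mathbb R^q$, there is an invertible linear map after which $\sum_i u_iu_i^\top/|u_i|=I$.
- **Steinitz lemma [GS80].** In a $q$-dimensional normed space, vectors of norm at most 1 with sum zero can be ordered so that every partial sum has norm at most $q$.
- **Golden–Thompson [Gol65].** For symmetric matrices, $\operatorname{tr}e^{Y+Z}\le\operatorname{tr}(e^Ye^Z)$.

Condition (1) is invariant under invertible linear maps. We therefore work in the span of the $u_i$ and assume Lewis's normalization. It gives $|u_i|\le1$, and hence

$$\sum_i u_iu_i^\top\preceq I,\qquad \sum_i|v\cdot u_i|\ge\sum_i\frac{(v\cdot u_i)^2}{|u_i|}=1\quad\text{for unit }v. \tag{2}$$

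The parameters are as follows.

| Symbol | Value | Role |
|---|---|---|
| $G$ | $9\log m$ | number of scales planned together |
| $B$ | $2^G=m^9$ | ratio of planning interval to task lifetime |
| $\eta$ | $40G\ln m$ | exponent in the potential function |
| $K$ | $64\eta^2/\ln m=\Theta(\log^3m)$ | limits the influence of one task |
| $\mu$ | $m^{-32}$ | regularization |

### 4.2 Sorting Tasks by Time Scale

Let $j_0=10\log m$ and $j_1=\max\{j_0,\lceil\log n\rceil\}$. We form *classes* $C_j$ for $j=j_1,j_1-1,\dots,j_0$, in that order. A task in $C_j$ gets *lifetime* $\ell_i=2^{-j}$ and vector $a_i=u_i/\ell_i$. Put

$$\hat H_j=\mu I+\sum_{j'\ge j}\ \sum_{i\in C_{j'}}\ell_ia_ia_i^\top .$$

We take $C_j$ to be an inclusion-maximal set of still unclassified tasks such that $a_i^\top\hat H_j^{-1}a_i\le1/K$ for all $i\in C_j$. Classes may be empty. Classified tasks are *small*, and the rest are *large*. The *weight* of a set of small tasks is the sum of their lifetimes, and $\kappa$ is the weight of all small tasks.

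The number of classes is unbounded, so we merge them. Let $\Delta_j=\ln(\det\hat H_j/\det\hat H_{j+1})$, which is zero for $j>j_1$. The *cost* of class $j$ is its weight plus $G(\Delta_j+\dots+\Delta_{j+G})$. Scan $j=j_0,\dots,j_1$. Add class $j$ to the current *group* if the group's cost remains at most $1/4$, and otherwise start a new group with it.

Number the groups $1,\dots,N$ in this order. A group is *narrow* if it has one class and *wide* otherwise. For group $g$, let $\kappa_g$ be its weight, and put

$$U_g=\sum_{i\in g}u_i,\quad M_g=\sum_{i\in g}\ell_ia_ia_i^\top,\quad H_g=\mu I+\sum_{h\ge g}M_h,\quad \|v\|_g=(v^\top H_g^{-1}v)^{1/2}.$$

For $g>N$ we have $H_g=\mu I$. The norms $\|\cdot\|_g$ are nondecreasing in $g$, and

$$\|a_i\|_g^2\le1/K\quad\text{for every task }i\text{ in groups }g,\dots,N. \tag{3}$$

Write $R=H_{g+G}$. Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $R^{-1/2}H_gR^{-1/2}$ with eigenvalue at most 2. Define

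$$Q_g=R^{-1/2}\Pi R^{-1/2},\qquad E_g=R^{1/2}\operatorname{range}(\Pi),\qquad r_g=\operatorname{codim}E_g .$$

Much shorter tasks will cancel the imbalance of group $g$ within $E_g$. In the remaining $r_g$ directions, the group must balance itself.

**Lemma 4.2.**

*(a) Both $\kappa$ and $N$ are $O(m\log^4m)$, and $\sum_g r_g=O(m\log^2m)$. At most $m^{12}$ tasks are large.*

*(b) A wide group has $\kappa_g\le1/4$ and $r_g=0$.*

*(c) We have $Q_g\preceq2H_g^{-1}$, $\ Q_gH_gQ_g\preceq2H_{g+G}^{-1}$, and $Q_gM_gQ_g\preceq2(H_{g+G}^{-1}-H_g^{-1})$. For $v\in E_g$, we have $Q_gv=H_{g+G}^{-1}v$ and $\|v\|_{g+G}\le\sqrt2\,\|v\|_g$.*

If group $g$ consists of classes $j,\dots,j'$, its *blocks* are the dyadic subintervals of $[0,1/8)$ of length $\beta_g=B2^{-j}\le1/m$. Its *cells* are those of length $\alpha_g=2^{-j'}$. Every group contains at least one class, so

$$\beta_{g+G}\le\alpha_g,\qquad \beta_{g+1}\le B\alpha_g. \tag{4}$$

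### 4.3 Reserving Correctors

A few tasks, the *correctors*, will remove the final error. A small corrector $i$ has a dyadic *service interval* of length $B\ell_i$, followed by a *flush interval* of the same length. For it we put $c_i=a_i/B$. A large corrector is in service throughout the round, and for it we put $c_i=u_i$. Let $\Gamma(t)=\sum c_ic_i^\top$, summed over the correctors in service at time $t$.

**Lemma 4.3.** *One can reserve small tasks of total weight at most $m^{-7}$, and choose small correctors among them and at most $m$ large correctors, so that the following holds for all $t\in[0,1/8)$. At most $3(\kappa+1)$ small correctors are in service or flush, and $\Gamma(t)\succeq m^{-27}I$.*

The *planned rate* of a large corrector is 1. That of a small corrector is $1/(2B\ell_i)$ during service. During flush, it runs at the constant rate that completes it by the end of the flush interval. This rate is at most $1/(B\ell_i)$.

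### 4.4 Planning a Block

For each block, we first choose the fraction $z_i$ of each task to be executed in it. We write $\nu_i^0=z_i\ell_i/\beta_g$, so that the task's average load over the block is $\nu_i^0a_i$. In the next lemma, $\theta$ is a requested bias and $f$ is a load to which the group is already committed.

**Lemma 4.4 (admission).** *Suppose that for each block of group $g$ in turn we are given vectors $\theta$ and $f$. Assume that $\theta^\top H_g\theta\le m^4$, that $\|f\|_g\le m^{-7}$, and that the group's tasks with $|a_i\cdot\theta|>1/2$ have weight at most $m^{-7}$.*

*Then for each block in turn we can choose $z_i\in[0,1]$, positive only for unreserved tasks of the group that no earlier block used, such that:*

*(a) at most $r_g$ of the $z_i$ are fractional;*

*(b) $f+\sum_i\nu_i^0a_i=U_g+M_g\theta+e$, where $\|e\|_{g+1}\le m^{-4}$;*

*(c) $\sum_i\nu_i^0\le2\kappa_g+6m^{-7}$ and $\sum_i\nu_i^0a_ia_i^\top\preceq2M_g+6m^{-7}H_g$.*

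Running all admitted tasks at once could make too many of them resident. We spread them over the block while controlling the resulting fluctuation.

**Lemma 4.5 (spreading).** *Take $z$ from Lemma 4.4. Let finitely many "tests" $\omega$ be given, with weights $\pi_\omega>0$ and numbers $|y_{\omega i}|\le1/16$. The fractions $z_i$ can be executed within the block at rates $\nu_i(t)/\ell_i\ge0$, constant on cells, so that at all times in the block:*

*(a) $\sum_i\nu_i(t)=\sum_i\nu_i^0$, and $\xi(t):=\sum_i(\nu_i(t)-\nu_i^0)a_i$ lies in $E_g$;*

*(b) $\sum_\omega\pi_\omega\exp\big(\sum_i(\nu_i(t)-\nu_i^0)y_{\omega i}\big)\le\sum_\omega\pi_\omega\exp\big(16\sum_i\nu_i^0y_{\omega i}^2\big)$;*

*(c) only $O(\kappa_g+G(r_g+1))$ of these tasks are resident.*

### 4.5 Scheduling a Round

Group $h$ will produce a fluctuation $\xi_h(t)$ and a tiny error $e_h(t)$. Later groups cancel both. With $h$ ranging over $1,\dots,N$, define

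$$\theta_g=-\sum_{h\le g-G}H_{h+G}^{-1}\xi_h-\sum_{h<g}H_{h+1}^{-1}e_h\qquad(1\le g\le N+G). \tag{5}$$

For a task $i$ in group $g+G$ or later, let

$$X_{g,i}=\sum_{h\le g,\ h\equiv g\ (\mathrm{mod}\ G)}a_i^\top H_{h+G}^{-1}\xi_h .$$

This is zero for $g\le0$.

> **Procedure ROUND.** Proceed forward in time. Whenever blocks begin, plan them in increasing order of $g$:
>
> 1. If $g$ is narrow, give the tasks left unfinished by its previous block the constant rates that complete them in this block. Let $f$ be their load plus the planned load of the group's correctors. If $g$ is wide, no task is left unfinished, and we set $f=0$.
> 2. Apply Lemma 4.4 with $\theta=\theta_g$. If $g$ is narrow, set $e_g=e$. If $g$ is wide, set $e_g(t)$ to $e$ plus the planned load of its correctors at time $t$.
> 3. Apply Lemma 4.5 to obtain $\xi_g$. Use two tests $\omega=(i,\pm)$ for each task $i$ in group $g+G$ or later, with
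> $$y_{\omega p}=\pm\eta\,a_i^\top Q_ga_p,\qquad \pi_\omega=\ell_i\exp\big(\pm\eta X_{g-G,i}-64\eta^2\|a_i\|_{g+G}^2\big).$$
>
> Throughout the round, the large tasks that are not correctors follow their own sweep from Theorem 3.1(a). Each corrector in service departs from its planned rate so as to add the load $\delta_i(t)c_i$, where
> $$\delta_i(t)=\mu\,c_i^\top\Gamma(t)^{-1}\theta_{N+G}(t).$$

**Lemma 4.6.** *Procedure ROUND is well defined. Every use of Lemmas 4.4 and 4.5 meets their hypotheses, and $|\delta_i(t)|\le1/2$ always holds.*

## 5 Parallel Query Optimization

Theorem 3.2 gives an optimizer an exact cost formula for a batch of independent, placed tasks. If any $k(D)$ of them fit in memory together, the optimal response time depends only on the longest stand-alone time and the sum of the work vectors. In particular, on one site the three-parameter lower bound of [GI14] is attained whenever $\lambda\le1/k(d)$. By Proposition 3.3(a), this threshold is correct up to a factor $O(\log^5 2d)$.

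When the scheduler also chooses the sites, only load balancing remains.

**Corollary 5.1.** *Assume A.1–A.4. Suppose each of a set of independent clones must run on one of $P$ identical sites, each with $d$ TS resources and any number of SS resources. Let $L^*$ be the minimum, over all placements, of the largest total work on any resource of any site.*

*If $\lambda\le1/k(d)$, the optimal response time is $\max\{\max_it_i,L^*\}$. For fixed $d$ and $\lambda\le1/(9d^2)$, the problem has a polynomial-time approximation scheme.*

The ratio $d+2s+2$ of [GI14] holds for every $\lambda\le1$ and needs no rate changes. The corollary shows that, with fine granularity and adjustable rates, essentially all of that loss can be avoided.

## 6 Related Work

Deciding which programs should share memory is an old problem, going back at least to Codd [Cod60]. Wallace and Mason [WM69] studied the best degree of multiprogramming in a stochastic paging model. The closest earlier result is Hong's rule for two resources [Hon92]. The multi-dimensional model is due to Garofalakis and Ioannidis [GI96, GI14]. Chekuri and Khanna [CK04] studied its placement problem without memory constraints. We know of no earlier workload-independent bound on the number of resident tasks needed for exact balance of three or more resources.

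The Steinitz lemma has long been used in scheduling; see Sevast'janov's survey [Sev94]. Its constant is at most the dimension for every norm [GS80], and a recent preprint obtains the optimal square-root bound in the Euclidean case [OAI26]. These results keep partial sums *near* a line, with an error proportional to the largest vector. In our setting that error can be comparable to the whole schedule length. The fractional weights in the proof of [GS80] do balance exactly, but they can move both up and down, whereas executed work cannot be undone. A sweep must be both exact and monotone.

Several of our tools are borrowed.

- Counting fractional coordinates at a vertex follows Beck and Fiala [BF81] and Bárány and Grinberg [BG81].
- Induction on the dimension appears in early proofs of the Steinitz lemma; see the history in [AH25].
- Bounding sums of regularized leverage scores by a determinant follows Cohen, Musco and Pachocki [CMP16].
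- The matrix potential behind Lemma 4.3 is that of Ahlswede and Winter [AW02], used greedily as by Wigderson and Xiao [WX08].
- The proof of Lemma 4.5 finds directions along which a potential is concave, as in the discrepancy algorithms of [LRR17, BLV22].

## 7 Conclusions

For independent tasks under A.1–A.4, room for a nearly linear number of tasks in the number of TS resources is as good as unlimited memory. Several questions remain. We do not know whether every family in $\mathbb R^m$ has a sweep of width $O(m)$. An efficient version of Procedure ROUND would be valuable, since our constants are far from practical. Finally, our results apply to each batch of ready tasks in a bushy plan, but they give no guarantee across blocking edges.

## A Proofs of Theoretical Results

**Proof of Theorem 3.1(a).** Start with every task running at rate 1 on $[0,1]$, and bisect recursively. Call a task *whole* in an interval if it runs entirely within that interval at a constant rate.

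For the whole tasks of the current interval, choose a vertex $\zeta$ of the polytope

$$-1\le\zeta_i\le1,\qquad \sum_i\zeta_iu_i=0,\qquad \sum_i\zeta_i=0 .$$

Multiply their rates by $1+\zeta_i$ on the left half and by $1-\zeta_i$ on the right half. The total load is unchanged.

At most $m+1$ tasks have $|\zeta_i|<1$. These are *split*, and their rates are not changed again. Every other whole task becomes whole in one half, and each half receives at most half of the whole tasks. After $\lceil\log n\rceil$ levels, each interval has at most one whole task. A task resident in a final interval is either whole there or was split at one of its ancestors. This gives the bound. The construction solves $O(n)$ linear programs whose coefficients come from the input. ∎

**Proof of Theorem 3.1(b).** We prove the following by induction on $q$.

*Claim. If $u_1,\dots,u_n\in\mathbb R^q$ sum to zero, there is a nondecreasing polygonal path from $\mathbf 0$ to $\mathbf 1$ on which $\sum_ix_iu_i=0$ and at most $q^2+q+1$ coordinates are fractional.*

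For $q=0$, raise the coordinates one at a time. For $q\ge1$, proceed in phases. Each phase begins with a set $J$ of at most $q$ fractional coordinates. If $J$ is empty, put one unstarted index in it. Let $S$ be the other unstarted indices, and let

$$b=\sum_{i\in J}(1-x_i)u_i=-\sum_{i\in S}u_i .$$

If $b=0$, raise the coordinates in $J$ linearly to 1. Otherwise, let $z$ be a vertex minimizing $\sum_i z_i$ over $\{z\in[0,1]^S:\sum_iz_iu_i=-b\}$. This polytope contains $\mathbf 1$.

The vectors $z_iu_i$ with $z_i>0$ sum to zero in $\mathbb R^q/\mathbb Rb$. By induction there is a nondecreasing path $y(t)$ from $0$ to $z$ with $\sum_iy_i(t)u_i=-c(t)b$, where $c$ runs from 0 to 1.

The function $c$ is nondecreasing. Otherwise, take $t<t'$ with $\gamma=c(t)-c(t')>0$, and put $v=y(t')-y(t)$. Then $0\le v\le z$ and $\sum_iv_iu_i=\gamma b$. So $(z-v)/(1+\gamma)$ is feasible and has a smaller sum than $z$, a contradiction.

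Follow $y(t)$ on $S$, and move each $i\in J$ along $x_i+c(t)(1-x_i)$. This keeps the sum zero and completes $J$. At most $q$ entries of $z$ are fractional, so the next phase can begin. During the phase, the number of fractional coordinates is at most $q+[(q-1)^2+(q-1)+1]+q=q^2+q+1$. This proves the claim.

Now apply the claim in $\mathbb R^m/\mathbb RW$, where $W=\sum_iu_i$. Along the path, $\sum_ix_iu_i$ is a multiple of $W$. The vectors are nonnegative and nonzero, so this multiple increases strictly whenever $x$ moves. Using it as the time parameter gives a sweep of width at most $m^2-m+1$.

The subproblems at each recursion depth have disjoint index sets, so $O(mn)$ linear programs are solved. Encoding lengths grow polynomially per level. The time is therefore polynomial for fixed $m$. ∎

**Proof of Lemma 4.2.** (a) Let $\Lambda$ be the largest eigenvalue of $\hat H_{j_0}=H_1$. Every small task has $|a_i|^2\le\Lambda/K$. Since $\ell_ia_ia_i^\top=|a_i|\,u_iu_i^\top/|u_i|$, Lewis's normalization gives $\Lambda\le\mu+\sqrt{\Lambda/K}$. Hence $\Lambda\le1$, and $\sum_j\Delta_j\le m\ln(1/\mu)$.

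Fix $j_0-1\le j<j_1$ and put $\ell=2^{-j}$. Let $C=C_j$, or let $C$ be the set of large tasks if $j=j_0-1$. For $C'\subseteq C$, put

$$A(C')=\hat H_{j+1}+\frac2\ell\sum_{i\in C'}u_iu_i^\top .$$

This is the matrix that would result from adding $C'$ to class $j+1$. The existing members of that class would still satisfy their condition. By maximality, every nonempty $C'$ therefore contains an $i$ with $(4/\ell^2)\,u_i^\top A(C')^{-1}u_i>1/K$.

Deleting this $i$ lowers $\ln\det A(C')$ by $-\ln\big(1-(2/\ell)u_i^\top A(C')^{-1}u_i\big)\ge\ell/(2K)$. Deleting tasks one at a time gives

$$\ell\,|C|\le2K\ln\big(\det A(C)/\det\hat H_{j+1}\big).$$

For $j\ge j_0$, the right side is at most $4K\Delta_j$, because $\ln(1+2x)\le2\ln(1+x)$. Class $j_1$ has weight at most 1. Thus $\kappa=O(Km\log m)=O(m\log^4m)$. For the large tasks, (2) gives $A(C)\preceq(1+m^{10})I$, so $|C|=O(m^{11}K\log m)\le m^{12}$.

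The total cost of all classes is at most $\kappa+G(G+1)m\ln(1/\mu)$. Any two consecutive groups together cost more than $1/4$, which bounds $N$. Finally, $r_g\le\log(\det H_g/\det H_{g+G})$, and these terms sum to at most $Gm\log(1/\mu)$.

(b) Let $g$ be wide. Its cost bound gives $\kappa_g\le1/4$. We show that each group $h$ with $g\le h<g+G$ has $\sum_{j\in h}\Delta_j\le1/(4G)$.

For wide $h$, this follows from its cost. If a narrow $h=\{j\}$ had $\Delta_j>1/(4G)$, every existing class among $j-G,\dots,j-1$ would cost more than $1/4$ and form a narrow group. Group $g$ would be one of these, a contradiction.

So $\ln(\det H_g/\det H_{g+G})\le1/4$. All eigenvalues of $H_g$ relative to $H_{g+G}$ are at least 1, and hence all are at most $e^{1/4}<2$.

(c) Put $S=R^{-1/2}H_gR^{-1/2}\succeq I$. Comparing eigenvalues gives

$$\Pi\preceq2S^{-1},\qquad \Pi S\Pi\preceq2I,\qquad \Pi(S-I)\Pi\preceq2(I-S^{-1}).$$

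Conjugate by $R^{-1/2}$ and use $M_g\preceq H_g-R$. For $v\in E_g$, the identity $Q_gv=R^{-1}v$ is immediate, and it gives $\|v\|_{g+G}^2=v^\top Q_gv\le2\|v\|_g^2$. ∎

**Proof of Lemma 4.3.** For small tasks put $b_i=\sqrt K\,H_1^{-1/2}a_i$, so that $|b_i|\le1$. Sort these tasks by nonincreasing lifetime. Cut the list into $\lceil\kappa\rceil$ consecutive *lanes* of weight at most 1. This is possible because the lifetimes are powers of two.

We process the lanes in order. Lane $r$ will supply one corrector in service at each time $t$, with vector $b^{(r)}(t)$. Let $A_r=\frac1{16}\sum\ell_ib_ib_i^\top$, summed over the tasks of lane $r$ that are never reserved. Put

$$Y_r(t)=\sum_{r'\le r}\Big(A_{r'}-\tfrac14b^{(r')}(t)\,b^{(r')}(t)^\top\Big).$$

*Choosing the correctors of lane $r$.* Divide $[0,1/8)$ into dyadic *windows* whose length is the largest $B\ell_i$ in the lane. The matrix $Y_{r-1}$ is constant on each window.

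For each window in turn, reserve unreserved tasks of the lane in nonincreasing order of $b_i^\top e^{Y_{r-1}}b_i$, until their lengths $B\ell_i$ total at least the window length. Lay them out from the right end of the window, longest first, until it is covered. The intervals so obtained are dyadic and tile the window exactly. They are the service intervals. If the lane runs out of tasks, reserve all of it, use none of it, and set $b^{(r)}=0$; then $A_r=0$ too.

Each window reserves less than twice its length. So each lane reserves weight at most $1/(4B)$, and the total is at most $m^{-7}$.

Within a window, service lengths do not decrease from left to right. Each flush interval therefore lies inside the next service interval or, for the last corrector, inside the next window. So a lane has at most one corrector in service and two in flush at any time.

*The spectral bound.* Write $b=b^{(r)}(t)$ and $Z=A_r-\frac14bb^\top$. Then $\|Z\|\le1$ and $Z^2\preceq2A_r^2+\frac18(bb^\top)^2\preceq A_r+\frac18bb^\top$. Hence

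$$e^Z\preceq I+Z+Z^2\preceq I+2A_r-\tfrac18bb^\top .$$

The greedy order and the lane's weight bound give $\operatorname{tr}(2A_re^{Y_{r-1}})\le\frac18b^\top e^{Y_{r-1}}b$. By Golden–Thompson, $\operatorname{tr}e^{Y_r}\le\operatorname{tr}e^{Y_{r-1}}\le\dots\le m$. So the final matrix satisfies $Y\preceq(\ln m)I$.

Since $\sum_{\rm small}\ell_ib_ib_i^\top=K(I-\mu H_1^{-1})$, we obtain

$$\sum_rb^{(r)}b^{(r)\top}\succeq\tfrac K4(I-\mu H_1^{-1})-(1+4\ln m)I\succeq\tfrac K8I-K\mu H_1^{-1}.$$

Equivalently, the small correctors in service satisfy $\sum a_ia_i^\top\succeq H_1/8-\mu I$.

As large correctors, choose large tasks forming a maximum-volume basis of the span of the large vectors. By Cramer's rule, every large vector is a combination of them with coefficients in $[-1,1]$.

Let $v$ be a unit vector. By (2), either the small or the large tasks contribute at least $1/2$ to $\sum_i|v\cdot u_i|$.

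- In the first case, Cauchy–Schwarz gives $v^\top H_1v\ge1/(4\kappa)$. Hence $v^\top\Gamma v\ge B^{-2}\big(1/(32\kappa)-\mu\big)\ge m^{-20}$.
- In the second case, some large corrector has $|v\cdot u_i|\ge1/(2m^{13})$. Hence $v^\top\Gamma v\ge m^{-27}$. ∎

**Proof of Lemma 4.4.** *Packets.* Before the round, we divide the group into $q=1/(2\beta_g)$ representative packets. Put $\rho_i=q\ell_i\le1/(2B)$ and $b_i=H_g^{-1/2}a_i$.

The triples $\rho_i(1,b_i,b_ib_i^\top)$ lie in a space of dimension at most $m^2$. Use the maximum of the absolute value, Euclidean norm and operator norm of the three parts. Each triple then has norm at most $1/(2B)$. Subtract their mean, order them by the Steinitz lemma, and cut the order into $q$ consecutive, possibly empty, packets whose sizes differ by at most one.

Each packet's sum is within $(2m^2+1)/B\le3m^{-7}$ of $1/q$ times the total. Thus, with $\epsilon=3m^{-7}$, every packet $Z$ satisfies

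$$\Big|\sum_Z\rho_i-\kappa_g\Big|\le\epsilon,\quad \Big\|\sum_Z\rho_ia_i-U_g\Big\|_g\le\epsilon,\quad -\epsilon H_g\preceq\sum_Z\rho_ia_ia_i^\top-M_g\preceq\epsilon H_g. \tag{6}$$

Each block will use tasks from a single packet. Since $\nu_i^0\le2\rho_i$, this proves (c).

*Choosing a packet.* Exclude the reserved tasks and those with $|a_i\cdot\theta|>1/2$. Their weight is at most $2m^{-7}$. By Markov's inequality, in at least half of the packets the excluded tasks have $\sum\rho_i\le4m^{-7}$. The round has only $q/4$ blocks, so one such packet is still unused. Let $Z'$ be its non-excluded tasks. Then (6) holds for $Z'$ with $\epsilon=7m^{-7}$.

*A fractional solution.* Put $\hat M=\sum_{Z'}\rho_ia_ia_i^\top$ and

$$v=f+\sum_{Z'}\rho_i(1+a_i\cdot\theta)a_i-U_g-M_g\theta .$$

Then $\|v\|_g\le m^{-7}+7m^{-7}(1+m^2)\le8m^{-5}$. Also $\hat M+H_{g+1}\succeq H_g/2$. So $\phi=-(\hat M+H_{g+1})^{-1}v$ satisfies $(\phi^\top H_g\phi)^{1/2}\le16m^{-5}$.

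Set $z_i=\frac12\big(1+a_i\cdot(\theta+\phi)\big)$ on $Z'$. By (3), these numbers lie in $[0,1]$. They give

$$f+\sum_i\nu_i^0a_i=U_g+M_g\theta-H_{g+1}\phi,\qquad \|H_{g+1}\phi\|_{g+1}\le16m^{-5}.$$

*Rounding.* Move $z$ to a vertex of the set of vectors in $[0,1]^{Z'}$ with the same $\sum_iz_iu_i$. At most $m$ entries are now fractional. Move only these entries to a vertex of the set on which $\sum_iz_iu_i$ is unchanged modulo $E_g$. At most $r_g$ remain fractional, which proves (a).

The second move changes $\sum_i\nu_i^0a_i$ by some $v'\in E_g$ with $\|v'\|_g\le m/B$. Lemma 4.2(c) gives $\|v'\|_{g+1}\le2m^{-8}$, and (b) follows. ∎

**Proof of Lemma 4.5.** *Narrow groups.* For $\nu$ with entries in $[0,1]$, let

$$F(\nu)=\sum_\omega\pi_\omega\exp\sum_i\Big((\nu_i-\nu_i^0)y_{\omega i}+16\nu_i(1-\nu_i)y_{\omega i}^2\Big).$$

The left side of (b) is at most $F(\nu(t))$, and the right side is at least $F(\nu^0)$. It suffices to keep $F$ from increasing.

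Start with $\nu=\nu^0$ on the block, and bisect $G$ times as in Theorem 3.1(a). The initial whole tasks are those with $z_i=1$. At depth $h$, a whole task has $\nu_i=2^h/B$, so all entries stay in $[0,1]$. In each bisection, the whole tasks receive $\nu_i^\pm=(1\pm\zeta_i)\nu_i$, and the others keep their values. We choose $\zeta$ to maximize $|\zeta|^2$ subject to

$$|\zeta_i|\le1,\qquad\sum_i\zeta_i=0,\qquad\sum_i\zeta_ia_i\in E_g,\qquad F(\nu^+)\le F(\nu),\qquad F(\nu^-)\le F(\nu).$$

This set is compact and contains 0. Let $n'$ be the number of indices with $|\zeta_i|<1$. We claim that $n'\le2r_g+4$.

Consider the Hessian of $F$ at $\nu^+$, restricted to these $n'$ coordinates. Let $\pi'_\omega>0$ be the terms of $F(\nu^+)$. The Hessian is $A-32\Lambda$, where

$$A=\sum_\omega\pi'_\omega\gamma_\omega\gamma_\omega^\top,\quad \gamma_{\omega i}=y_{\omega i}+16(1-2\nu_i^+)y_{\omega i}^2,\quad \Lambda=\operatorname{diag}\Big(\sum_\omega\pi'_\omega y_{\omega i}^2\Big).$$

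Call a coordinate *idle* if $y_{\omega i}=0$ for all $\omega$. The function $F$ does not depend on idle coordinates. On the others, $|\gamma_{\omega i}|\le2|y_{\omega i}|$ gives $\operatorname{tr}(\Lambda^{-1/2}A\Lambda^{-1/2})\le4n'$. At most $n'/8$ eigenvalues of this matrix are 32 or more. So at most $n'/8$ linear conditions make the Hessian negative definite on the non-idle coordinates. The same holds at $\nu^-$.

Impose both sets of conditions on a direction supported on the $n'$ coordinates. Require also that it be orthogonal to $\nabla F(\nu^+)$ and $\nabla F(\nu^-)$, and that it preserve the $r_g+1$ linear constraints. These are at most $n'/4+r_g+3$ conditions, so a nonzero direction exists if $n'>2r_g+4$. A sufficiently small step along it, with either sign, increases neither $F(\nu^+)$ nor $F(\nu^-)$. One of the two signs increases $|\zeta|^2$, a contradiction. This proves the claim.

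The constraints on $\zeta$ give (a) and (b). A task resident in a cell is of one of three kinds:

- one of at most $r_g$ tasks with fractional $z_i$;
- one of at most $G(2r_g+4)$ tasks split at an ancestor of the cell;
- a task that is whole in the cell. Such a task has $\nu_i=1$, so there are at most $2\kappa_g+1$ of them.

This proves (c).

*Wide groups.* Here $E_g$ is the whole space and every $z_i$ is 0 or 1. Also $\sigma:=\sum_i\nu_i^0\le1$, by Lemmas 4.2(b) and 4.4(c). We may assume $\sigma>0$. For each admitted task, put

$$\psi_i=\sum_\omega\pi_\omega\exp\Big(\sigma y_{\omega i}-\sum_p\nu_p^0y_{\omega p}\Big).$$

By Theorem 3.1(b), the vectors $(\ell_i,\ell_i\psi_i)$ have a sweep of width at most 3. Stretch it over the block, and replace each rate by its average over each cell. Then $\sum_i\nu_i(t)=\sigma$ and $\sum_i\nu_i(t)\psi_i=\sum_i\nu_i^0\psi_i$ at all times.

By convexity, the left side of (b) is at most $\sum_i\nu_i(t)\psi_i/\sigma=\sum_i\nu_i^0\psi_i/\sigma$. For each $\omega$, the exponents in the $\psi_i$ have mean zero under the weights $\nu_i^0/\sigma$. Using $e^x\le1+x+x^2$ for $|x|\le1$, the last sum is at most $\sum_\omega\pi_\omega(1+\sigma\sum_i\nu_i^0y_{\omega i}^2)$. This proves (b).

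A task resident within a cell is resident at one of its two endpoints, or runs entirely inside it. At most one task runs entirely inside, because $\ell_i\ge\alpha_g$ and $\sigma\le1$. So at most 7 tasks are resident. ∎

**Proof of Lemma 4.6.** We use induction over time, in steps of length $\alpha_N$, and over $g$ at each time.

*The inputs are available.* Consider a block of group $g$. By (4), every $\xi_h$ with $h\le g-G$ is already determined and constant on it. The planned load of a small corrector $i$ is constant on dyadic intervals of length $B\ell_i$ and is known at their start. By (4) again, every $e_h$ with $h<g$ is determined and constant on the block. So $\theta_g$, $f$ and the test weights are known and constant there.

*Size bounds.* The load $f$ comes from at most $m+3(\kappa+1)\le m^2$ tasks, each contributing at most $1/B$ in $\|\cdot\|_g$. So $\|f\|_g\le m^{-7}$. The same bound holds for the corrector load of a wide group. With Lemmas 4.2 and 4.4(b), this gives $\|e_g\|_{g+1}\le m^{-3}$.

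Lemmas 4.2(c), 4.4(c) and 4.5(a), together with (3), give

$$\|\xi_h\|_{h+G}\le2\sqrt{2/K}\,\sum_i\nu_i^0\le\kappa_h+1 .$$

Every matrix inverted in (5) dominates $H_g$. Therefore

$$(\theta_g^\top H_g\theta_g)^{1/2}\le\sum_{h\le g-G}\|\xi_h\|_{h+G}+\sum_{h<g}\|e_h\|_{h+1}\le\kappa+2N\le m^2. \tag{7}$$

By Lemma 4.2(c) and (3), the tests satisfy $|y_{\omega p}|\le2\eta/K\le1/16$.

*Few tasks have a large bias.* Summing over tasks $i$ in group $g+G$ or later, define

$$\Phi_g(t)=\sum_i\sum_\pm\ell_i\exp\big(\pm\eta X_{g,i}(t)-64\eta^2\|a_i\|_{g+G}^2\big).$$

For $1-G\le g\le0$, this is at most $2\kappa$. For $g\ge1$, it is exactly the left side of Lemma 4.5(b), because $Q_g\xi_g=H_{g+G}^{-1}\xi_g$. Lemmas 4.4(c) and 4.2(c) bound the exponent on the right side:

$$16\sum_p\nu_p^0y_{\omega p}^2\le32\eta^2\,a_i^\top Q_g(M_g+3m^{-7}H_g)Q_ga_i\le64\eta^2\big(\|a_i\|_{g+G}^2-\|a_i\|_g^2\big)+m^{-6}.$$

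Hence $\Phi_g\le e^{m^{-6}}\Phi_{g-G}$. Since $N\le m^2$, we get $\Phi_g\le4\kappa$ on every block planned so far.

By (3), $64\eta^2\|a_i\|_{h+G}^2\le\ln m$ for every task in the sum defining $\Phi_h$. So the tasks with $|X_{h,i}|>1/(4G)$ have weight at most $4\kappa m\,e^{-\eta/(4G)}=4\kappa m^{-9}$. For a task $i$ of group $g$, (5) gives

$$|a_i\cdot\theta_g|\le\sum_{h=g-2G+1}^{g-G}|X_{h,i}|+Nm^{-3}.$$

This is at most $1/2$ outside a set of weight $4G\kappa m^{-9}\le m^{-7}$. Only groups before $g$ enter this estimate. Thus all hypotheses of Lemma 4.4 hold.

*The corrections are small.* Since $H_{N+G}=\mu I$, (7) gives $|\mu\theta_{N+G}|\le m^2\sqrt\mu=m^{-14}$. By Lemma 4.3,

$$\sum_i\delta_i^2=\mu^2\,\theta_{N+G}^\top\Gamma^{-1}\theta_{N+G}\le m^{27}m^{-28}\le\tfrac14 .$$

A small corrector in service has rate $(\frac12+\delta_i)/(B\ell_i)$. This is nonnegative and executes at most the whole task, so its flush rate is well defined. A large corrector has rate $1+\delta_i\in[\frac12,\frac32]$, which is feasible on $[0,1/8]$. ∎

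**Proof of Lemma 4.1.** Run Procedure ROUND. The planned load of group $g$, including its correctors and leftover tasks, is $U_g+M_g\theta_g+e_g+\xi_g$. Substituting (5) and using $H_h=\mu I+\sum_{g\ge h}M_g$ gives

$$\sum_{g=1}^NM_g\theta_g+\mu\theta_{N+G}=-\sum_{h=1}^N(\xi_h+e_h).$$

So the planned load of the small tasks is $\sum_gU_g-\mu\theta_{N+G}$. That of the large tasks is the sum of their vectors. The corrections add $\sum_i\delta_ic_i=\mu\theta_{N+G}$. The total load is therefore exactly $\sum_iu_i$, which proves (1).

At any time, $O(m\log m)$ large tasks and $O(\kappa+1)$ small correctors are resident. Group $g$ contributes $O(\kappa_g+G(r_g+1))$ further tasks, including those left by its previous block. By Lemma 4.2(a), the total is $O(m\log^5m)$. ∎

**Proof of Theorem 3.1(c).** Suppose (1) holds up to time $t_0<1$. Let $S$ be the unstarted tasks and $J$ the resident tasks, and put $u_i'=(1-x_i(t_0))u_i$ for $i\in J$. If $S$ is empty, finish $J$ at constant rates by time 1.

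Otherwise, do two things concurrently over the next $(1-t_0)/8$ time units.

1. Run Lemma 4.1, with time rescaled, on the vectors $(u_i,1)$ for $i\in S$. Its resident bound is some $k_0=O(m\log^5 2m)$.
2. Choose a vertex $z$ of $\{z\in[0,1]^J:\sum_iz_iu_i'=\frac18\sum_iu_i',\ \sum_iz_i=|J|/8\}$. Execute the fraction $z_i$ of the remainder of each $i\in J$ at a constant rate.

Both parts perform one eighth of their remaining vector sum at constant load, so (1) continues to hold. The extra coordinate forces at least $|S|/8$ tasks to start, so the process ends.

The vertex has at most $m+1$ fractional entries, so at least $|J|/8-m-1$ tasks of $J$ finish. The next round thus begins with at most $\frac78|J|+m+1+k_0$ resident tasks. By induction, $|J|\le8(m+1+k_0)$ always, and the width is at most $8(m+1)+9k_0$. ∎

**Proof of Theorem 3.2.** By A.3, $\sum_it_i\le DT$, and each $t_i\le T$. Next-Fit therefore packs the stand-alone times into at most $2D$ bins of capacity $T$. Extend $w_i$ to $u_i\in\mathbb R^{3D}$ by one coordinate per bin, equal to $t_i$ for the task's own bin and 0 for the others.

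Stretch a sweep of the $u_i$ over $[0,T]$. Every coordinate of the total load is then at most 1. The first $D$ coordinates give the capacity constraints, and the others give $\dot x_it_i\le1$. The three resident bounds follow from Theorem 3.1.

For the last assertion, write $k(q)=\lceil Cq\log^5 2q\rceil$ with $C\ge1$ an absolute constant. If $k<k(1)$, run the tasks one at a time, which takes at most $DT$. Otherwise, take the largest $q\le D$ with $k(q)\le k$. Then $q=D$ or $q=\Omega(k/\log^5 2k)$.

Partition the resources into $q$ sets of size at most $\lceil D/q\rceil$, and merge each set by adding its work components. This preserves A.3 and multiplies $T$ by at most $\lceil D/q\rceil$. A schedule for the merged instance is feasible for the original one, so the first assertion completes the proof. ∎

**Proof of Proposition 3.3.** Let $\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors.

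(a) Take $d$ clones with $w_i=\mathbf 1+\mathbf e_i$ and $t_i=2$. Then $T=d+1$, and the volume is $2\lambda d\le d$. To finish by time $T$, a schedule must saturate every resource at almost all times. The $w_i$ are linearly independent, so every rate must equal $1/(d+1)$. All $d$ clones are then resident, which needs memory $d\lambda>1$.

(b) Take $w_i=\mathbf e_i$ and $t_i=1$. Then $T=1$, while $\sum_i\dot x_i\le k$.

(c) Let $k=\max\{d,\lceil1/\lambda\rceil\}$, and let $L$ be a large integer. For $r=1,\dots,d$, take $L^{r-1}$ clones of *type* $r$, each with work vector $L^{1-r}\mathbf e_r$, stand-alone time $L^{1-r}$, and demand $1/k$. Then $T=1$, and the volume is $d/k\le1$.

At most $2L^{r-2}$ clones have type below $r$. The shelves containing them hold at most $2k/L$ units of type-$r$ work. So the shelves whose lowest type is $r$ last at least $1-2k/L$ in total. Summing over $r$ gives $d(1-2k/L)$. ∎

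**Proof of Corollary 5.1.** No schedule beats $\max\{\max_it_i,L^*\}$. Take a placement attaining $L^*$ and apply Theorem 3.2 at each site. Any $k(d)$ clones fit together in every SS dimension, so the resulting schedule is feasible and attains the bound.

For fixed $d$ and $\varepsilon>0$, Chekuri and Khanna [CK04] find in polynomial time a placement with largest load at most $(1+\varepsilon)L^*$. Applying the $9d^2$ construction of Theorem 3.2 at each site gives the approximation scheme. ∎
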